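# Characterizations of the Symmetric Parts That Guarantee Solutions of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copositivity plus, the hypothesis of Lemke's existence theorem and of Mangasarian's boundedness theorem, involves only the symmetric part $A$ of the matrix of a linear complementarity problem. We ask which symmetric parts guarantee the conclusions of these theorems for every skew-symmetric part. Let $K$ be a proper cone in $R^n$, $n\ge 3$. All strictly feasible problems over $K$ with symmetric part $A$ have nonempty bounded solution sets if and only if $A$ belongs to one of two families. Either $A$ is copositive plus on $K$, or $A$ has $n-1$ positive eigenvalues and one negative eigenvalue and one half of the cone $x^TAx\le 0$ lies in $K$. When $K$ is semialgebraic the same families characterize solvability alone. An example in $R^3$ shows that this is false for general $K$. For the nonnegative orthant and $n\ge3$, the result says that $A+S$ is a $Q_0$-matrix for every skew-symmetric $S$ exactly when $A$ is copositive plus or almost copositive. These matrices $A+S$ form the largest convex set of $Q_0$-matrices containing the skew-symmetric matrices. Of the two families, only the first preserves Mangasarian's equivalence between strict feasibility and a nonempty bounded solution set.

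## 1. Introduction

This paper gives converses to two theorems on the linear complementarity problem LCP$(M,q)$, which asks for an $x$ in $R^n$ with

$$x\in K,\qquad Mx+q\in K^*,\qquad x^T(Mx+q)=0. \tag{1}$$

Here $K$ is a proper cone (closed, convex, pointed and with nonempty interior) and $K^*$ is its dual. The classical problem has $K=K^*=R^n_+$. The solution set is written SOL$(M,q)$. The problem is *feasible* if $Mx+q\in K^*$ for some $x\in K$, and *strictly feasible* if $Mx+q\in\operatorname{int}K^*$ for some $x\in K$. A matrix $M$ is in $Q_0$ if every feasible LCP$(M,q)$ is solvable. Both $M$ and its symmetric part $A=\frac12(M+M^T)$ are called *copositive plus* if

$$\begin{aligned}&\text{(a)}\quad x\in K\ \text{ implies }\ x^TAx\ge0 \quad\text{(copositive)},\\ &\text{(b)}\quad x\in K,\ x^TAx=0\ \text{ imply }\ Ax=0.\end{aligned}\tag{2}$$

For $K=R^n_+$, Lemke [8] proved that copositive plus matrices are in $Q_0$. Mangasarian [9, Theorem 2] proved that for these matrices SOL$(M,q)$ is nonempty and bounded exactly when the problem is strictly feasible. He also showed that the bound is then uniform under small perturbations that preserve (2), and he gave examples of what can fail without (2).

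Condition (2) leaves the skew-symmetric part of $M$ free. This is why it covers linear programming, where $A=0$. Is it the weakest hypothesis with this feature? That is, writing

$$\mathcal M(A)=\{A+S\mid S^T=-S\},$$

for which symmetric $A$ do these theorems hold throughout $\mathcal M(A)$?

For existence there is a second family. Suppose that $A$ has $n-1$ positive eigenvalues and one negative eigenvalue. Then $\{x\mid x^TAx\le0\}=L\cup(-L)$, where $L$ is a linear image of the second order cone. We call $A$ *inscribed* in $K$ if it has this inertia and one of the two halves, which we then denote by $L$, is contained in $K$. An inscribed matrix is never copositive. The two families are described together by replacing (2) with a condition on the boundary of $K$:

$$\begin{aligned}&\text{(a)}\quad x\in \partial K\ \text{ implies }\ x^TAx\ge0,\\ &\text{(b)}\quad x\in \partial K,\ x^TAx=0\ \text{ imply }\ -Ax\in K^*.\end{aligned}\tag{3}$$

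Our main result, Theorem 2, shows that for $n\ge3$ and every proper cone, (3) holds exactly when all strictly feasible problems with $M\in\mathcal M(A)$ have nonempty bounded solution sets. For semialgebraic cones, such as polyhedral, second order and semidefinite cones, solvability alone already forces (3). That step rests on a nonexistence theorem for symmetric problems, Theorem 1. For $K=R^n_+$ and $n\ge 3$ we obtain

$$A+S\in Q_0\ \text{ for every skew-symmetric } S\iff A\text{ is copositive plus or almost copositive}, \tag{4}$$

where *almost copositive* means that $A$ is not copositive but all its principal submatrices of order $n-1$ are. This is Corollary 1. Corollary 2 shows that (3) defines a convex cone of matrices, and that no larger convex set has the same existence property when $K$ is semialgebraic. Theorem 3 shows that (2) is necessary for Mangasarian's equivalence and for his uniform bound to hold throughout $\mathcal M(A)$. Examples 2 and 3 show that neither $n\ge3$ nor the semialgebraic hypothesis can be removed from Theorem 2.

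The closest earlier work is the following. Gowda and Seidman [7] extended the copositive plus theory to cones. They proved a converse in which the cone varies: in finite dimensions, only on polyhedral cones is every feasible copositive plus problem solvable. For symmetric $M$ and $K=R^n_+$, Pang [12] and Gowda [6] identified the copositive plus and the semimonotone matrices, respectively, whose problems are solvable for all $q$. Murthy and Parthasarathy [10] characterized the symmetric semimonotone $Q_0$-matrices. Corollary 3 carries results of this kind to all semialgebraic proper cones. Almost copositive matrices and their inertia are classical [2,14], and their nonsymmetric relatives are studied in [15,1]. Forms that are nonnegative on the boundary of the second order cone appear in [11]. Our sufficiency proof uses known tools, namely the limiting arguments of [9] and the degree form [5] of the regularity argument of Eaves [4]. To our knowledge the classification by symmetric parts, including (4), and the maximality statement are new.

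Our notation is as follows. Norms are Euclidean, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. The matrix $A$ is always symmetric, so $M^T=2A-M$ for $M\in\mathcal M(A)$. A vector $d\in\operatorname{int}K^*$ is fixed throughout. Except in Example 2, $K$ is a proper cone in $R^n$ with $n\ge3$. Separating $MK+q$ from $\operatorname{int}K^*$ shows that LCP$(M,q)$ fails to be strictly feasible if and only if some $u$ satisfies

$$0\ne u\in K,\qquad -M^Tu\in K^*,\qquad q^Tu\le0. \tag{5}$$

If $A$ is copositive and $z\in K$ has $z^TAz=0$, then $z$ minimizes the form over $K$. Hence $Az\in K^*$, and $Az=0$ if $z\in\operatorname{int}K$.

## 2. Principal Results

The first theorem supplies the unsolvable problems needed for copositive matrices. Its proof uses two standard facts [3, Chapters 6 and 7]: a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is continuously differentiable outside a finite set. Differentiating critical values along such a selection is the device familiar from the semialgebraic Sard theorem.

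**Theorem 1** Let $K$ be semialgebraic and let $A$ be copositive. Suppose that $z\in K$, $z^TAz=0$ and $q^Tz<0$. Then LCP$(A,q+sAz)$ has no solution for all sufficiently large $s$.

**Proof** The set of $s$ for which a solution exists is semialgebraic. If it is unbounded above, then for large $s$ there is a continuously differentiable solution $x(s)$. Put $w(s)=Ax(s)+q+sAz$ and

$$f(s)=\tfrac12x(s)^TAx(s)+(q+sAz)^Tx(s).$$

By complementarity $f(s)=-\frac12x(s)^TAx(s)\le0$. The function $\sigma\mapsto w(s)^Tx(\sigma)$ is nonnegative and vanishes at $\sigma=s$, so $w(s)^Tx'(s)=0$. Therefore

$$f'(s)=z^TAx(s)=z^Tw(s)-q^Tz\ge -q^Tz>0 .$$

Thus $f(s)\to+\infty$, which contradicts $f\le0$. □

Four lemmas prepare for the main theorem. The first describes the freedom in the skew-symmetric part.

**Lemma 1** Let $X$ and $Y$ be $n\times k$ matrices such that $X$ has independent columns and $X^TY+Y^TX=2X^TAX$. Then $MX=Y$ for some $M\in\mathcal M(A)$, which can be chosen to depend continuously on $(X,Y)$.

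**Proof** Let $Z=Y-AX$ and $P=(X^TX)^{-1}X^T$. The matrix $X^TZ$ is skew-symmetric. Take $M=A+ZP-(ZP)^T-P^T(X^TZ)P$. □

**Lemma 2** Condition (3a) holds if and only if $A$ is copositive or inscribed. Condition (3) holds if and only if $A$ is copositive plus or inscribed.

**Proof** Let (3a) hold, and let $x\in K$ have $x^TAx<0$. The set $N=\{y\mid y^TAy<0\}$ misses $\partial K$, so a connected subset of $N$ that contains $x$ lies in $K$. Suppose that $y\neq0$, $y^TAx=0$ and $y^TAy\le0$. Then the line $x+Ry$ lies in $N$ and hence in $K$, contrary to pointedness. So $A$ is positive definite on the hyperplane $y^TAx=0$ and has the required inertia. The component of $N$ containing $x$ lies in $K$, and so does its closure. Thus $A$ is inscribed.

Conversely, let $A$ be inscribed. Since $K$ is pointed, a point of $K$ at which the form is negative lies in $\operatorname{int}L\subset\operatorname{int}K$. This gives (3a). A nonzero $z\in\partial K$ with $z^TAz=0$ lies in $\partial L$. Choose $0\ne w\in K^*$ with $w^Tz=0$. Then $w$ also supports $L$ at $z$, where $\partial L$ is smooth with inner normal $-Az$. Hence $-Az$ is a positive multiple of $w$, which gives (3b).

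Finally, let $A$ be copositive. Then (3a) holds. A zero $z\in K$ of the form has $Az\in K^*$, with $Az=0$ if $z$ is interior. Since $K^*$ is pointed, (3b) is equivalent to (2b). □

Let $\Pi$ be the projection onto $K$. The zeros of $\Phi_{M,q}(x)=x-\Pi(x-Mx-q)$ are the solutions of (1).

**Lemma 3** Suppose that SOL$(M,d)=\{0\}$ and that an open ball $\Omega$ contains SOL$(M,(1-t)d+tq)$ for all $t\in[0,1]$. Then $\Phi_{M,q}$ has degree one on $\Omega$, and SOL$(\tilde M,\tilde q)$ meets $\Omega$ for all $(\tilde M,\tilde q)$ sufficiently near $(M,q)$.

**Proof** For $x$ near the origin $x-Mx-d\in-K^*$, so $\Phi_{M,d}(x)=x$. The origin is the only zero of $\Phi_{M,d}$, so its degree is one. The degree is unchanged along the segment from $d$ to $q$, and also under small changes of the data. □

**Lemma 4** Let $M_k\in\mathcal M(A)$, let $x_k\in$ SOL$(M_k,q_k)$, and let $(M_k,q_k)\to(M,q)$, where LCP$(M,q)$ is strictly feasible. Suppose either that $A$ is copositive plus, or that $A$ is inscribed and $M_k=M$ for all $k$. Then $\{x_k\}$ is bounded.

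**Proof** Otherwise we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to z$. Then $0\neq z\in K$, $Mz\in K^*$ and $z^TAz=0$.

Suppose first that $A$ is copositive plus, or that infinitely many $x_k$ lie in $\partial K$. Along a subsequence $q_k^Tx_k=-x_k^TAx_k\le0$, so $q^Tz\le0$. Also $-Az\in K^*$, by (2b) or by (3b). Hence $-M^Tz=Mz-2Az\in K^*$. So $z$ satisfies (5), a contradiction.

In the remaining case $A$ is inscribed and $x_k\in\operatorname{int}K$ for large $k$. Then $Mx_k+q_k=0$, so $Mz=0$ and $q$ lies in the range of $M$. Take $u\ne0$ with $M^Tu=0$. Since $u^TAu=0$, we may choose the sign of $u$ so that $u\in L\subset K$. As $q^Tu=0$, this $u$ satisfies (5), again a contradiction. □

We can now state the main result.

**Theorem 2** Let $K$ be a proper cone in $R^n$, $n\ge3$, and let $A$ be symmetric. Statements (i) to (iv) are equivalent. If $K$ is semialgebraic, then (i) to (v) are equivalent. If $K$ is polyhedral, then (i) to (vi) are equivalent.

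(i) $A$ is copositive plus on $K$ or inscribed in $K$.

(ii) $A$ satisfies the boundary condition (3).

(iii) Every strictly feasible LCP$(M,q)$ with $M\in\mathcal M(A)$ has a nonempty bounded solution set.

(iv) For every strictly feasible LCP$(M,q)$ with $M\in\mathcal M(A)$, the solution set is bounded, and there are $\varepsilon,\alpha>0$ such that LCP$(\tilde M,\tilde q)$ has a solution of norm at most $\alpha$ whenever $\max\{\|\tilde M-M\|,\|\tilde q-q\|\}\le\varepsilon$. Here $\tilde M$ need not belong to $\mathcal M(A)$.

(v) Every strictly feasible LCP$(M,q)$ with $M\in\mathcal M(A)$ is solvable.

(vi) Every feasible LCP$(M,q)$ with $M\in\mathcal M(A)$ is solvable.

**Proof** (i) ⟺ (ii): This is Lemma 2.

(iv) ⇒ (iii) ⇒ (v): These are immediate.

(i) ⇒ (iv): Boundedness follows from Lemma 4. For the rest there are two cases.

*Case 1: SOL$(M,d)$ contains some $y\ne0$.* Then $y^TAy=-d^Ty<0$. By (3a) the point $y$ is interior to $K$, and so $My=-d$. Thus $y$ belongs to the convex set

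$$C=\{x\mid -Mx\in\operatorname{int}K^*\}.$$

A point $x$ of $C\cap K$ is nonzero and has $x^TAx<0$, so $C$ misses $\partial K$. It follows that $C\subset\operatorname{int}K$. Since $y+\ker M\subset C$ and $K$ contains no line, $M$ is nonsingular. By strict feasibility $q=w-Mx$ with $x\in K$ and $w\in\operatorname{int}K^*$. Hence

$$-M^{-1}q=x-M^{-1}w\in K+C\subset\operatorname{int}K.$$

For nearby data, $-\tilde M^{-1}\tilde q$ is therefore a solution close to $-M^{-1}q$.

*Case 2: SOL$(M,d)=\{0\}$.* The vectors giving strictly feasible problems form the convex set $\operatorname{int}K^*-MK$, which contains $d$ and $q$. By Lemma 4 the solutions are uniformly bounded along the segment from $d$ to $q$. Lemma 3 now applies.

(v) ⇒ (3a), for every proper cone: Suppose that $u^TAu<0$ for some $u\in\partial K$. We construct a strictly feasible problem with no solution.

Locally $\partial K$ is the graph of a convex function, so the points with a unique supporting hyperplane are dense in $\partial K$ [13, Theorem 25.5]. After moving $u$ slightly we may therefore assume that

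$$\{w\in K^*\mid u^Tw=0\}=R_+w_0,\qquad w_0\ne0 .$$

The cone $K$ is the closure of the convex cone generated by its exposed rays [13, Corollary 18.7.1]. So there are $x_0\in K$ and $p\in K^*$ with

$$\{x\in K\mid p^Tx=0\}=R_+x_0,\qquad w_0^Tx_0>0 .$$

Since $w_0^Tu=0$, the vectors $u$ and $x_0$ are independent, and $p^Tu>0$. Scale $p$ so that $p^Tu=-u^TAu$.

The affine set $\{v\mid u^Tv=0,\ x_0^Tv=x_0^TAx_0\}$ has dimension $n-2\ge1$. It meets the line $Rw_0$ in at most one point, because $x_0^Tw_0\neq0$. Choose $v$ in this set and off this line. Then

$$x_0^Tv=x_0^TAx_0,\qquad u^T(2Au+p)=u^TAu,\qquad u^Tv+x_0^T(2Au+p)=2x_0^TAu .$$

By Lemma 1 some $M\in\mathcal M(A)$ has $Mx_0=v$ and $Mu=2Au+p$. The latter says that $M^Tu=-p$.

Put $q_0=w_0-v$, so that $u^Tq_0=0$. We claim that for $\tau\in\{0,1\}$,

$$x\in K,\quad w=Mx+\tau q_0\in K^*\qquad\text{imply}\qquad x=\tau x_0,\quad w=\tau w_0. \tag{6}$$

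Multiplying by $u^T$ gives $u^Tw+p^Tx=0$. Both terms are nonnegative, so $w=\beta w_0$ and $x=\gamma x_0$. Then $\beta w_0-\gamma v=\tau w_0-\tau v$. The independence of $w_0$ and $v$ gives $\beta=\gamma=\tau$, which proves (6).

Each LCP$(M,q_0+d/k)$ is strictly feasible, as the point $x_0$ shows. Suppose that each has a solution $x_k$. If $\{x_k\}$ has an accumulation point, that point solves LCP$(M,q_0)$. This is impossible by (6) with $\tau=1$, since $x_0^Tw_0>0$. Otherwise an accumulation point $z$ of $x_k/\|x_k\|$ satisfies $0\ne z\in K$ and $Mz\in K^*$. This is impossible by (6) with $\tau=0$. Hence (v) fails.

(iii) ⇒ (i): By the last step and Lemma 2, it remains to exclude a copositive $A$ that violates (2b). So let

$$z\in K,\qquad z^TAz=0,\qquad 0\neq g=Az\in K^*. \tag{7}$$

Take $y_0\in\operatorname{int}K$, and let $s_0>0$ be the largest $s$ with $y_0-sz\in K$. Put $y=y_0-s_0z\in\partial K$. Then $\gamma=g^Ty=g^Ty_0>0$ while $g^Tz=0$, so $y$ and $z$ are independent. Choose $0\ne w\in K^*$ with $w^Ty=0$. Then $s_0w^Tz=w^Ty_0>0$. For small $\varepsilon>0$ we can therefore find $a,b>0$ such that $h=\varepsilon d+aw+bg$ satisfies

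$$z^Th=\gamma,\qquad y^Th=y^TAy+\gamma .$$

Lemma 1 gives $M\in\mathcal M(A)$ with $Mz=g$ and $My=h-g$. Since $M(y+z)=h\in\operatorname{int}K^*$, the problem LCP$(M,0)$ is strictly feasible. Its solution set contains the ray $R_+z$, so (iii) fails.

(v) ⇒ (i), for semialgebraic $K$: Again it suffices to exclude a copositive $A$ satisfying (7). Choose $y\in K$ with $g^Ty>d^Tz$, and put $q=d-Ay$. Then $q^Tz<0$. For $s\ge0$ the problem LCP$(A,q+sg)$ is strictly feasible, because $Ay+q+sg=d+sg$. By Theorem 1 it has no solution for large $s$.

(v) ⟺ (vi), for polyhedral $K$: Clearly (vi) implies (v). The vectors $q$ for which LCP$(M,q)$ is solvable form the union, over the finitely many faces $F$ of $K$, of the polyhedral cones $(K^*\cap F^\perp)-MF$. This union is closed. If LCP$(M,q)$ is feasible, then (v) places every $q+d/k$ in the union, and hence also $q$. □

The next theorem separates the two families. Its statements (ii) and (iii) correspond to the equivalence of (ii) and (ix), and to the uniform bound (xvi), in [9, Theorem 2].

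**Theorem 3** Let $K$ be a proper cone in $R^n$, $n\ge3$, and let $A$ be symmetric. The following are equivalent.

(i) $A$ is copositive plus on $K$.

(ii) For all $M\in\mathcal M(A)$ and all $q$, the set SOL$(M,q)$ is nonempty and bounded if and only if LCP$(M,q)$ is strictly feasible.

(iii) For every strictly feasible LCP$(M,q)$ with $M\in\mathcal M(A)$, the sets SOL$(\tilde M,\tilde q)$ are nonempty and uniformly bounded for all $\tilde M\in\mathcal M(A)$ and $\tilde q$ sufficiently near $M$ and $q$.

**Proof** (i) ⇒ (iii): Combine Theorem 2 (iv) with Lemma 4.

(i) ⇒ (ii): One direction is contained in Theorem 2. For the other we use the argument of [9]. Let $\bar x$ be a solution and let $u$ satisfy (5). Then $u^TAu\le0$, so $Au=0$ and $Mu=-M^Tu\in K^*$. For $\lambda\ge0$ the point $x=\bar x+\lambda u$ is feasible, and $0\le x^T(Mx+q)=\lambda q^Tu\le0$. So the solution set is unbounded.

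(ii) ⇒ (i) and (iii) ⇒ (i): Each hypothesis implies Theorem 2 (iii), so it suffices to show that both fail for an inscribed $A$. Let $z_k\in\operatorname{int}L$ converge to a nonzero point of $\partial L$. The numbers $\varepsilon_k=-z_k^TAz_k/d^Tz_k$ are positive and tend to zero. Lemma 1 gives a convergent sequence $M_k\to M$ in $\mathcal M(A)$ with $M_kz_k=-\varepsilon_kd$.

The problem LCP$(M,d)$ is strictly feasible, and the points $z_k/\varepsilon_k\in$ SOL$(M_k,d)$ are unbounded. So (iii) fails.

The matrix $M_1^T$ also belongs to $\mathcal M(A)$. If $x\in K$ and $M_1^Tx\in K^*$, then $0\le z_1^TM_1^Tx=-\varepsilon_1d^Tx$, so $x=0$. Thus LCP$(M_1^T,0)$ has solution set $\{0\}$ but is not strictly feasible. So (ii) fails. □

For the classical problem, Theorem 2 becomes the equivalence (4).

**Corollary 1** Let $K=R^n_+$, $n\ge3$, and let $A$ be symmetric. Then $A+S\in Q_0$ for every skew-symmetric $S$ if and only if $A$ is copositive plus or almost copositive.

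**Proof** Here (3a) says that all principal submatrices of order $n-1$ are copositive. By Lemma 2 the inscribed matrices are exactly the almost copositive ones. Apply the equivalence of (i) and (vi) in Theorem 2. □

Although the two families look unrelated, their union is closed under addition.

**Corollary 2** Let $n\geq 3$, and let $\mathcal C$ be the set of matrices whose symmetric part is copositive plus on $K$ or inscribed in $K$. Then $\mathcal C$ is a convex cone that properly contains the copositive plus matrices. If $K$ is semialgebraic, $\mathcal C$ is the largest convex set that contains all skew-symmetric matrices and on which strict feasibility implies solvability. If $K$ is polyhedral, $\mathcal C$ is the largest convex subset of $Q_0$ that contains all skew-symmetric matrices.

**Proof** Let $A_1$ and $A_2$ satisfy (3). A zero in $\partial K$ of the form of $A_1+A_2$ is a zero of both forms, so $A_1+A_2$ satisfies (3). By Lemma 2, $\mathcal C$ is a convex cone. If $y\in\operatorname{int}K$ and $\|y\|=1$, then $I-(1+\delta)yy^T$ is inscribed for small $\delta>0$. So the inclusion is proper.

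By Theorem 2, $\mathcal C$ has the stated properties. Let $M$ belong to another convex set with these properties. For every skew-symmetric $S$, that set contains $\frac12(M+S)$. Solvability and strict feasibility are unaffected by positive scaling of the matrix. Hence the symmetric part of $M$ satisfies Theorem 2 (v), and $M\in\mathcal C$. □

The next corollary concerns symmetric problems only. For the orthant see [12,6,10].

**Corollary 3** Let $K$ be a semialgebraic proper cone in $R^n$, $n\ge 3$, and let $A$ be symmetric and copositive on $K$.

(a) Every strictly feasible LCP$(A,q)$ is solvable if and only if $A$ is copositive plus.

(b) Every LCP$(A,q)$ is solvable if and only if $x^TAx>0$ for all nonzero $x\in K$.

**Proof** Part (a) follows from Theorem 2, since the proof of (v) ⇒ (i) used only $M=A$ when $A$ is copositive. In (b), a nonzero $z\in K$ with $z^TAz=0$ yields an unsolvable problem by Theorem 1. If there is no such $z$, then $A$ is copositive plus and (5) has no solution for any $q$. So Theorem 2 applies. □

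Both cases in the proof of (i) ⇒ (iv) of Theorem 2 can occur for a single inscribed matrix.

**Example 1** Let $K=R^3_+$ and $A=2I-ee^T$. The principal submatrices of order two are positive semidefinite and $e^TAe=-3$, so $A$ is almost copositive. Two members of $\mathcal M(A)$ are

$$M=\begin{pmatrix}1&1&-3\\-3&1&1\\1&-3&1\end{pmatrix},\qquad M'=\begin{pmatrix}1&-2&-2\\0&1&-2\\0&0&1\end{pmatrix}.$$

Take $d=e$. Since $Me=-e$, the matrix $M$ falls under Case 1. It is not semimonotone, and hence lies outside Eaves' class $L$ [4]. The matrix $M'$ has positive principal minors and falls under Case 2.

Theorem 2 does not extend to $n=2$.

**Example 2** Let $K=R^2_+$ and $A=-I$, which violates (3a). Up to an exchange of coordinates, the members of $\mathcal M(A)$ are

$$M=\begin{pmatrix}-1&s\\-s&-1\end{pmatrix},\qquad s\ge0.$$

The feasible region is bounded. If it is nonempty, then $q_2\ge0$ and $q_1+sq_2\ge0$, and $(0,q_2)$ is a solution. So (iii), (v) and (vi) of Theorem 2 hold.

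The last example shows that the semialgebraic hypothesis cannot be removed from Theorem 1, from the implication (v) ⇒ (i) of Theorem 2, or from Corollary 3.

**Example 3** *There are a proper cone in $R^3$ and a copositive matrix $A$, not copositive plus, such that every strictly feasible LCP$(M,q)$ with $M\in\mathcal M(A)$ is solvable. Moreover LCP$(A,q)$ is solvable for every $q$.*

For $k\ge1$ put

$$t_k=4^{-k^2},\qquad r_k=\tfrac12\left(1+\tfrac1k\right)t_k^2,\qquad m_k=\frac{r_k-r_{k+1}}{t_k-t_{k+1}}.$$

Then $t_k/4\le m_k\le2t_k$. Hence $m_k$ decreases and $m_{k-1}/t_k\to\infty$. Also $m_k/t_k\to\frac12$.

Let $\varphi$ be the even function on $[-t_1,t_1]$ that has $\varphi(0)=0$ and $\varphi(t_k)=r_k$ and is affine on each $[t_{k+1},t_k]$. It is convex, and $\varphi(s)>s^2/2$ for $s\ne0$. As $s\to0$, its subgradients tend to zero and $\varphi(s)=o(|s|)$. Define

$$K=\{\lambda(1,s,r)\mid\lambda\ge0,\ |s|\le t_1,\ \varphi(s)\le r\le r_1\},\qquad x^TAx=2x_1x_3-x_2^2 .$$

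The form is nonnegative on $K$ and vanishes there only on $R_+e_1$, while $Ae_1=e_3\ne0$. So $A$ is copositive but not copositive plus. For $|s|<t_1$, the vectors of $K^*$ orthogonal to $(1,s,\varphi(s))$ are

$$w=w_3\,(ms-\varphi(s),\,-m,\,1),\qquad w_3\ge0,\quad m\in\partial\varphi(s). \tag{8}$$

The members of $\mathcal M(A)$ are the matrices

$$M=\begin{pmatrix}0&a&2-\theta\\-a&-1&b\\ \theta&-b&0\end{pmatrix},$$

and $A$ itself has $a=b=0$, $\theta=1$.

Copositivity gives SOL$(M,d)=\{0\}$. Suppose that the solutions along the segment from $d$ to $q$ are unbounded. Their limiting direction must be $e_1$. As in Lemma 4 we get $Me_1\in K^*$ and $((1-t)d+tq)^Te_1\le0$ for some $t\in[0,1]$. By (8), and since $d_1>0$, this means that

$$a=0,\qquad\theta\ge0,\qquad q_1\le0. \tag{9}$$

So Lemma 3 gives degree one, and a solution, unless (9) holds. If (9) holds with $\theta\ge2$, then $e_1$ satisfies (5) and the problem is not strictly feasible.

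It remains to find a solution when (9) holds with $\theta<2$. By the symmetry $x_2\mapsto-x_2$ we may assume that $q_2\le0$. For $x=\lambda(1,s,r)$ with $\lambda>0$ and $w=Mx+q$, we have

$$w_2=-\lambda(s-br)+q_2,\qquad w_3=\lambda(\theta-bs)+q_3,$$

and the condition $x^Tw=0$ reads

$$\lambda(2r-s^2)+q_1+q_2s+q_3r=0. \tag{10}$$

*The case $0<\theta<2$.* If $q_1=q_2=0$, then $\lambda e_1$ is a solution for large $\lambda$. Otherwise take $(s,r)=(t_k,r_k)$ and determine $\lambda$ from (10). Then

$$\lambda t_k=k\left(|q_1|/t_k+|q_2|-q_3r_k/t_k\right)\to\infty .$$

Hence $w_3>0$ for large $k$, and $m=-w_2/w_3$ satisfies $m/t_k\to1/\theta>\frac12$. So for large $k$ we have $m\in[m_k,m_{k-1}]=\partial\varphi(t_k)$. Together with $x^Tw=0$, this shows that $w$ has the form (8). Thus $x$ is a solution.

*The case $\theta=0$.* Keep $a=0$, $b$ and $q$ fixed, and consider the matrices $M_\theta$ with $\theta<0$. Their problems have degree one, and $\det M_\theta=\theta(2-\theta)<0$. Each has a solution in $\partial K$. For otherwise the only solution would be $-M_\theta^{-1}q\in\operatorname{int}K$. Near that point $\Phi_{M_\theta,q}(x)=M_\theta x+q$, so the degree would be $-1$.

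Take such boundary solutions along a sequence $\theta\uparrow0$. If they have an accumulation point, it solves LCP$(M_0,q)$. Otherwise $\lambda\to\infty$, and (10) forces $(s,r)\to(0,0)$. Eventually $r=\varphi(s)$, and (8) holds with $m\to0$. We have

$$0\le w_3\le q_3-b\lambda s,\qquad \lambda s=q_2+b\lambda\varphi(s)+mw_3 .$$

It follows that $\lambda s=q_2+o(\lambda|s|)+o(1)$. Hence $\lambda s\to q_2$ and $\lambda\varphi(s)\to0$. Passing to the limit in (10) gives $q_1=0$.

Now (10) gives $q_2s+q_3\varphi(s)\le0$. If $q_2\neq0$, then $s$ eventually has the sign of $q_2$ and the left side is positive, which is impossible. So $q_2=0$ and $\lambda s\to0$. The bounds on $w_3$ then give $q_3\ge0$. Thus $q=q_3e_3\in K^*$, and $x=0$ solves LCP$(M_0,q)$. □

**Remark 1** The proof of Theorem 1 applies unchanged to cones definable in any o-minimal structure over the real field [3]. The same is therefore true of the statements above that assume $K$ to be semialgebraic.

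**Remark 2** For an arbitrary proper cone, statement (v) of Theorem 2 still implies that $A$ is copositive or inscribed. Example 3 shows that, among copositive matrices, (v) can depend on the fine structure of $\partial K$ near the zeros of the form. We do not characterize (v) for such cones.
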